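# Sketching Stochastic Valuation Functions from Value Queries Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic valuation function assigns to each set of items the expectation of a function of their independent random values. Known constant-factor sketches are computed from the item value distributions. We ask whether a sketch can be computed when only the values of sets can be queried. In that model, the best known guarantee has been the $O(\sqrt n\log n)$ factor for general submodular functions. For a class that includes the maximum, CES and square-root functions, we obtain a factor $1+\epsilon$ on all $2^n$ sets with $2^{\mathrm{poly}(1/\epsilon)}n^5\log n$ queries, knowing neither the distributions nor the function. A simple deterministic algorithm attains factor $9.5$ with $O(n^4)$ queries. Polynomially many queries also give factor $1+\epsilon$ for the sum of the $h$ largest values, for fixed $h$. The $(1+\epsilon)$ guarantees need only inverse-polynomial query accuracy. At such accuracy, a general concave function of a sum cannot be sketched within $o(\sqrt n/\log n)$.

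## 1 Introduction

The expected value of a group is often available when the individual contributions are not. A bidder reports what a bundle is worth without disclosing her beliefs about each good. A forecasting service predicts the score of a team without exposing its model of each player. In such cases we may know that the values come from independent random contributions, yet have no access to their distributions.

Formally, let $\Omega=\{1,\dots,n\}$ and
$$u(S)=\mathbb E[f(X_S)],\qquad S\subseteq\Omega,$$
where $X_1,\dots,X_n$ are independent and nonnegative, and $X_S$ sets the coordinates outside $S$ to zero. Vojnović and Wang (2022) showed, for a broad class of functions $f$, that rounding each distribution to $O(k\log k)$ points preserves $u$ within a constant factor on sets of size at most $k$. In contrast, a general submodular function given by a value oracle can be sketched only within about $\sqrt n$ (Goemans et al. 2009).

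These results differ in two respects. The first concerns a more structured function, and its algorithm is also given the distributions. We ask whether the structure is enough: *can a stochastic valuation function be sketched from value queries alone?*

The values of single items do not suffice. An item worth $1$ surely has the same value as an item worth $n$ with probability $1/n$, but the expected maximum of $n$ such items is $1$ in the first case and $\Theta(n)$ in the second. An item may mix these behaviours at many scales, and the oracle never tests it against a known threshold or against a copy of itself.

The table gives our answers for the examples listed by Vojnović and Wang. It omits $1-\prod_i(1-x_i)$, for which singleton values determine $u$. All entries refer to polynomially many queries of inverse-polynomial accuracy.

| $f(x)$ | Approximation factor | Theorem |
|---|---|---|
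| $\max_i x_i$ | $1+\epsilon$ | 3.2 |
| $(\sum_i x_i^q)^{1/q}$, $q\ge1$ (CES) | $1+\epsilon$ | 3.2 |
| $g(\sum_i x_i)$, $g$ a Bernstein function such as $\sqrt z$ | $1+\epsilon$ | 3.2 |
| Sum of the $h$ largest $x_i$, $h$ fixed | $1+\epsilon$ | 3.6 |
| $g(\sum_i x_i)$, general concave $g$ | $\Omega(\sqrt n/\log n)$ | 3.7 |

The algorithms represent $u$ by random bits that are independent given a hidden threshold. The main step finds, with value queries, one bit that is informative about *every* set whose value is still poorly approximated. The algorithm never needs to identify these sets.

### 1.1 Related Work

Goemans et al. (2009) sketch any monotone submodular function within $O(\sqrt n\log n)$ from value queries and prove an $\Omega(\sqrt n/\log n)$ lower bound; see also Svitkina and Fleischer (2011). Balcan et al. (2012) show that an $\tilde\Omega(\sqrt n)$ bound holds even for gross substitutes. Better factors are known when the curvature is bounded away from one (Iyer et al. 2013), but our functions can have curvature one. We know of no earlier value-query guarantee below order $\sqrt n$ for the expected maximum.

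The expected maximum is a coverage function. Badanidiyuru et al. (2012) obtain $(1+\epsilon)$-sketches of coverage functions by sampling the underlying universe. Chakrabarty and Huang (2012) reconstruct a coverage function with universe size $m$ from $O(nm)$ queries by refining subcubes, and ask whether the sampled sketch can be found with polynomially many queries. Our functions can require $m=2^n-1$, and we find such a sketch for them. Feldman and Kothari (2014) learn coverage functions on most sets under the uniform distribution, which does not give a guarantee on every set.

For stochastic valuations, the test scores of Kleinberg and Raghu (2018) and Sekar et al. (2021), and the discretizations of Mehta et al. (2020) and Vojnović and Wang (2022), all use the item distributions.

Several of our tools have earlier sources:

- The affine upper bounds in Algorithm 1 are those of Nemhauser et al. (1978).
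- Our bits form a monotone latent variable model in the sense of Holland and Rosenbaum (1986).
- Conditioning and then sampling independently is the pattern of correlation rounding (Barak et al. 2011, Raghavendra and Tan 2012). That method fixes few coordinates and controls average correlations. Here many coordinates are fixed, few of them to one, and every set must be controlled.
- Our variance potential is the impurity used to analyse decision trees by Kearns and Mansour (1999).
- Lemma 2.1 uses the exponential-clock representation familiar from data sketches (Cohen 2017).
- The lower bounds use the planted-set argument of Goemans et al. (2009).

### 1.2 Organization of the Paper

Section 2 gives the model and preliminary facts. Section 3 contains the algorithms, their guarantees and the lower bounds. Section 4 draws consequences for optimization, and Section 5 concludes. The remaining proofs are in the appendix.

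## 2 Problem Formulation

A function $v$ is an *$\alpha$-sketch* of $u$ if $v(S)\le u(S)\le\alpha v(S)$ for all $S\subseteq\Omega$. A *$\zeta$-accurate oracle* is a fixed function $\tilde u$ with $|\tilde u(S)-u(S)|\le\zeta u(S)$ for all $S$. It is *exact* if $\zeta=0$. An algorithm may query the oracle adaptively and has no other access to the instance.

We assume that $n\ge2$, $u(\emptyset)=0$ and $u$ is finite. We write $A+i$ and $A-i$ for adding and removing an item, and $u(i\mid A)=u(A+i)-u(A)$.

### 2.1 Background on Expected-Maximum Valuations

#### 2.1.1 Definition and Examples

**Definition 2.1.** A set function $u$ is an *expected-maximum valuation* if $u(S)=\mathbb E[\max_{i\in S}V_i]$ for some independent nonnegative random variables $V_i$ with finite means.

**Lemma 2.1.** *Let $g(z)=\int_{(0,\infty)}(1-e^{-sz})\,\nu(ds)$ be finite, where $\nu$ is a measure. Let $f(x)=g(\sum_i\phi_i(x_i))$, where the $\phi_i$ are nonnegative and measurable with $\phi_i(0)=0$. Then $u(S)=\mathbb E[f(X_S)]$ is an expected-maximum valuation.*

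These $g$ are the Bernstein functions without an affine term. They include $z^a$ for $0<a<1$, $\log(1+z)$ and $1-e^{-z}$, so the lemma covers CES functions with $q>1$. A linear term in $g$ gives a pointwise limit of such valuations. Theorem 3.2 covers these limits too, because it tolerates oracle error.

#### 2.1.2 Threshold Representation

Put $p_i(t)=\Pr(V_i>t)$. Let $\mu$ be the measure on pairs $(t,B)\in(0,\infty)\times\{0,1\}^n$ under which $t$ has Lebesgue measure and, given $t$, the bits $B_i$ are independent with means $p_i(t)$. Let $H_S$ be the event that $B_i=1$ for some $i\in S$. The tail formula for expectations gives $u(S)=\mu(H_S)$.

For disjoint $I,Z\subseteq\Omega$, the *cell* $C(I,Z)$ is the event that the bits in $I$ are one and those in $Z$ are zero. The other items are *free*. If $I\neq\emptyset$, inclusion–exclusion gives
$$\mu(C(I,Z))=\sum_{J\subseteq I}(-1)^{|J|+1}u(Z\cup J).\tag{1}$$
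Measuring a cell therefore costs $2^{|I|}$ queries, however large $Z$ is.

Inside a cell $C$ of positive measure, the free bits remain independent given $t$. Replace $t$ by the measure of the part of $C$ below $t$. Then $t$ has Lebesgue measure on $(0,\mu(C))$, and the means of the free bits, still written $p_i(t)$, remain nonincreasing. When $I\ne\emptyset$ we also rescale, so that $t$ is uniform on $(0,1)$, and write $\mathbb P$ for probability conditional on $C$.

In these coordinates, for a set $A$ of free items and a free item $i\notin A$, define
$$K_A=\prod_{j\in A}(1-p_j),\qquad w_i=\int p_i,\qquad w(A)=\sum_{j\in A}w_j,\qquad y(A)=\int(1-K_A).$$
If $w_i>0$ and $\lambda\ge0$, also define
$$z_i(A)=\frac1{w_i}\int p_i(1-K_A),\qquad \psi_{i,\lambda}(A)=z_i(A)-\lambda y(A),\qquad Q_i(s)=\frac1{w_i}\int_0^sp_i .$$

When $I\neq\emptyset$, we have $w_i=\mathbb P(B_i=1)$, $y(A)=\mathbb P(H_A)$ and $z_i(A)=\mathbb P(H_A\mid B_i=1)$, all computable from (1). When $I=\emptyset$, they equal $u(i\mid Z)$, $u(Z\cup A)-u(Z)$ and $1-u(i\mid Z\cup A)/w_i$. The function $Q_i$, which locates the mass of item $i$, is not observable.

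#### 2.1.3 Basic Properties

We repeatedly use Chebyshev's association inequality in the following form.

**(C)** Reweighting a measure on the line by a nonnegative nondecreasing function cannot increase the mean of a nonincreasing function.

**Lemma 2.2.** *Fix a cell and a set of its free items, from which all items and sets below are taken. Let $w_i>0$ and $i\notin A$.*

*(a) $Q_i$ is concave and nondecreasing, $Q_i(0)=0$, and $z_i(A)\le Q_i(y(A))$.*

*(b) Let $e\ge0$. Suppose that each $j\notin A+i$ satisfies $\psi_{i,\lambda}(A_j+j)-\psi_{i,\lambda}(A_j)\le e$ for some $A_j\subseteq A$. Then $z_i(A)\ge\psi_{i,\lambda}(A^*)-ne$ for every $A^*\not\ni i$.*

*(c) If $J\ne\emptyset$ and $Q_j(\ell)\ge a$ for all $j\in J$, then some $j\in J$ has $z_j(J-j)\ge a-\ell/w(J)$.*

By (a), a cheap set that overlaps item $i$ certifies that $i$ has mass at low thresholds. By (c), such certificates exist when enough items have mass there. By (b), they can be found greedily.

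## 3 Algorithms and Approximation Guarantees

### 3.1 Algorithms

Both constructions deal first with the items that have mass at the lowest thresholds. The first uses an exact oracle and builds one ordering of the items.

> **Algorithm 1 (Ordering).** Start with $Z=\emptyset$. While some free item of $C(\emptyset,Z)$ has $w_i>0$:
>
> 1. For each such $i$, start with $A=\emptyset$. While $z_i(A)<1/6$, add to $A$ a free item $j\neq i$ that maximizes the ratio of the increase in $z_i$ to the increase in $y$, among the items that increase $y$. The *score* of $i$ is the last ratio used, or $0$ if the candidates run out.
> 2. Add an item of largest score to $Z$.
>
> Return $\hat v(S)=\min_Z\{u(Z)+\sum_{i\in S}u(i\mid Z)\}$, minimizing over all values taken by $Z$.

The second construction samples paths in a decision tree. For $\delta\in(0,1/12]$ and $\eta\in(0,1)$, set
$$\tau=\delta^2,\quad \beta=\frac{\tau^3}6,\quad \gamma=\frac{\tau^6}{480},\quad r=\Big\lceil\frac1{\delta\gamma^2}\Big\rceil,\quad \kappa=\frac\eta{8n},\quad \xi=\frac{\tau\beta}{20n}.$$
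The next two procedures take a cell with $I\ne\emptyset$ and a set $U$ of items. *Candidates* are the items of $U$ that are currently free. All quantities are computed from estimates of cell measures. Estimated probabilities are clipped to $[0,1]$, and are set to $0$ if undefined.

> **Algorithm 2 (Split).**
>
> 1. If some candidate has estimated $w_j\le3\kappa/2$, return it.
> 2. For each candidate $i$ and each $\lambda=1+\beta2^l$ with $l$ an integer and $1\le2^l\le1/(\tau\kappa)$, start with $A=\emptyset$. Pass once over the other candidates, adding each one that increases the estimate of $\psi_{i,\lambda}(A)$. *Accept* $(i,\lambda)$ if the final estimate of $z_i(A)$ is at least $\tau/4$.
> 3. Return the item of an accepted pair with largest $\lambda$, or any candidate if no pair is accepted. Break ties by a fixed rule.

> **Algorithm 3 (Sample).** Repeat until $r$ ones have been drawn or no candidate remains: obtain $j$ from Split, draw $B_j$ with its estimated probability $w_j$, and move to the resulting subcell. Then draw the bits of the remaining candidates independently, with their estimated probabilities in the final cell. Return the set $T$ consisting of $I$ and the items drawn as one.

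> **Algorithm 4 (Sketch).** Set $\delta=\epsilon/42$ and $\eta=\delta/n$. Put $W_i=2\tilde u(\{i\})$, discard the items with $W_i=0$, and relabel so that $W_1\le\dots\le W_n$. For each $l$, let
> $$C_l=C(\{l\},\{1,\dots,l-1\}),\qquad U_l=\{j>l:W_j\le nW_l/\delta\},$$
> and let $\tilde\mu_l$ be the estimate of $\mu(C_l)$, clipped to $[0,W_l]$. Run Sample independently $L=\Theta(n/\delta^2)$ times on $(C_l,U_l)$, obtaining $T_{l,1},\dots,T_{l,L}$. Return
> $$\hat v(S)=\sum_l\frac{\tilde\mu_l}{L}\,\big|\{a:T_{l,a}\cap S\ne\emptyset\}\big|.$$

Counting arithmetic operations, the running times exceed the query counts below by at most a factor polynomial in $n$.

### 3.2 Approximation Guarantees

#### 3.2.1 A Constant Factor

**Theorem 3.1.** *For an expected-maximum valuation $u$, Algorithm 1 makes $O(n^4)$ exact queries, and for every $S\subseteq\Omega$,*
$$u(S)\le\hat v(S)\le\frac{6e}{e-1}\,u(S).$$
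*In particular, $\hat v/9.5$ is a $9.5$-sketch.*

**Proof of Theorem 3.1.** There are at most $n$ rounds, each with at most $n$ greedy runs of $O(n^2)$ queries. The first inequality follows from monotonicity and submodularity.

Fix $S$. Let $\Lambda(t)=\sum_{i\in S}\Pr(V_i>t)$ and $\theta=\inf\{t\ge0:\Lambda(t)\le1\}$. Then
$$\theta+\int_\theta^\infty\Lambda=\int_0^\infty\min\{1,\Lambda\}\le\frac e{e-1}\int_0^\infty(1-e^{-\Lambda})\le\frac e{e-1}\,u(S).\tag{2}$$
For the current $Z$, let $\ell$ be the measure of the part of $C(\emptyset,Z)$ where the original threshold is at most $\theta$. Let $R$ consist of the free items $i\in S$ with $w_i>0$ and $Q_i(\ell)\ge5/6$.

We claim that a round with $w(R)>3\ell$ does not increase $u(Z)+6\ell$. Each $i\in R$ has $w_i\le1.2\ell$, since $w_iQ_i(\ell)\le\ell$. Hence some $J\subseteq R$ has $3\ell\le w(J)\le4.2\ell$. By Lemma 2.2(c), some $i\in J$ has $z_i(J-i)\ge1/2$. Also $y(J-i)\le\ell+w(J)/6\le2\ell$. For $\lambda=1/(6\ell)$, this gives $\psi_{i,\lambda}(J-i)\ge1/6$.

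By Lemma 2.2(b), the greedy run for $i$ has a ratio above $\lambda$ available whenever $z_i(A)<1/6$. So the selected item $j$ has score at least $\lambda$. By (C), the ratios in a greedy run are nonincreasing. The final set $A$ in the run for $j$ therefore satisfies $z_j(A)\ge\max\{1/6,\lambda y(A)\}$, and Lemma 2.2(a) gives
$$Q_j(\ell)\ge\min\{1/6,\lambda\ell\}=1/6.$$
Adding $j$ raises $u(Z)$ by $w_j$ and lowers $\ell$ by $w_jQ_j(\ell)\ge w_j/6$. This proves the claim.

Consider the first $Z$ with $w(R)\le3\ell$. It exists because $R$ is empty at termination. By the claim, $u(Z)+6\ell\le6\theta$. Every free item of $S\setminus R$ has at least a sixth of its mass above $\theta$. Thus
$$\hat v(S)\le u(Z)+3\ell+6\int_\theta^\infty\Lambda\le6\Big(\theta+\int_\theta^\infty\Lambda\Big),$$
and (2) completes the proof. ∎

#### 3.2.2 A Factor Arbitrarily Close to One

**Theorem 3.2.** *Let $\epsilon\in(0,1]$. There is $\zeta=n^{-\mathrm{poly}(1/\epsilon)}$ such that, given a $\zeta$-accurate oracle for an expected-maximum valuation $u$, Algorithm 4 makes $2^{\mathrm{poly}(1/\epsilon)}n^5\log n$ queries, and $\hat v/(1+\epsilon/3)$ is a $(1+\epsilon)$-sketch of $u$ with probability at least $1-2^{-n}$. The sketch is a weighted coverage function with $O(n^2/\epsilon^2)$ elements.*

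The power of $n$ in the query bound does not depend on $\epsilon$. We have not optimized the dependence on $\epsilon$, and our value $r=O(\epsilon^{-25})$ is far from practical.

**Proof of Theorem 3.2.** We use three lemmas, proved in the appendix. In a cell of positive measure with $I\neq\emptyset$, let
$$G(S)=1-\prod_{i\in S}\big(1-\mathbb P(B_i=1)\big).$$
This is the probability that $H_S$ would have if the bits were independent. Call $S$ *settled* in the cell if $\mathbb P(H_S)\ge(1-3\delta)G(S)$. The first lemma finds a certificate inside every unsettled set.

**Lemma 3.3.** *Let $S$ be an unsettled set of free items, each with $w_i\ge\kappa$. Put $F=1-K_S$ and $\bar F=\mathbb P(H_S)$, and let $\pi$ be the length of $\{t:F(t)>\bar F+\tau\}$. Then $\pi\ge\tau\kappa$, and some $i\in S$ and $A\subseteq S-i$ satisfy $\psi_{i,1+\beta/\pi}(A)\ge\tau/2$.*

The item returned by Split may lie outside $S$. The second lemma shows that it helps with $S$ nonetheless. Call a run of Split *accurate* if each $w_i$ is estimated within $\kappa/2$, and each value of $z_i$ and $\psi_{i,\lambda}$ used in step 2 is estimated within $\xi$.

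**Lemma 3.4.** *If an accurate run of Split returns $j$, then either $w_j\le2\kappa$, or*
$$\mathbb P(H_S\mid B_j=1)\ge\mathbb P(H_S)+\gamma\qquad\text{for every unsettled }S\subseteq U.$$

A bounded martingale cannot make many jumps of size $\gamma$. This bounds the number of ones drawn before $S$ is settled, and leads to the third lemma. Put
$$\omega=\frac{\eta}{4(n+1)^{r+1}},\qquad E=\frac{\kappa\omega\xi}{12}.$$

**Lemma 3.5.** *Let $C=C(I,Z)$ have $I\ne\emptyset$ and $\mu(C)\le W$, and let $U$ be a set of its free items. Suppose that Sample uses fixed estimates of cell measures with additive error at most $EW$. Then, for every $S\subseteq I\cup Z\cup U$,*
$$\big|\mu(C)\Pr(T\cap S\ne\emptyset)-\mu(C\cap H_S)\big|\le5\delta\,\mu(C\cap H_S)+\eta W.$$

Take $\zeta=\delta E/(2^{r+2}n^2)$. Then $u(\{i\})\le W_i\le4u(\{i\})$, so the discarded items do not affect $u$, and $\mu(C_l)\le W_l$. Every set queried for $C_l$ lies in $\{1,\dots,l\}\cup U_l$ and has value at most $n^2W_l/\delta$. Every cell measured has at most $r+2$ ones. By (1), its measure is estimated within $EW_l$, so Lemma 3.5 applies.

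Fix a nonempty $S$ with largest element $m$. Then
$$u(S)=\sum_{l\le m}\mu(C_l\cap H_S),\qquad W_m\le4u(S).$$
We compare this sum with $\mathbb E\hat v(S)$ term by term.

- If $l>m$, the term of $\hat v(S)$ is zero.
- If $l<m$ and $m\notin U_l$, both terms lie in $[0,W_l]$, and $W_l<\delta W_m/n$.
- Otherwise $S\subseteq\{1,\dots,l\}\cup U_l$. Including the error in $\tilde\mu_l$, the terms differ by at most $5\delta\mu(C_l\cap H_S)+2\eta W_m$.

Summing gives $|\mathbb E\hat v(S)-u(S)|\le13\delta u(S)$.

The variable $\hat v(S)$ is a sum of independent terms in $[0,4u(S)/L]$. By the Chernoff bound, it deviates from its mean by more than $\delta u(S)$ with probability at most $2e^{-\Omega(\delta^2L)}\le4^{-n}$. With probability at least $1-2^{-n}$, therefore, every $S$ satisfies
$$|\hat v(S)-u(S)|\le14\delta u(S)=\epsilon u(S)/3.$$
Since $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$, this gives the sketch.

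Finally, there are $nL$ samples, each with at most $n$ calls to Split. Each call measures $O(n^2\log(n/\delta))$ cells, at a cost of at most $2^{r+2}$ queries per cell. ∎

#### 3.2.3 Sums of the Largest Values

For $h\ge2$, the expected sum of the $h$ largest values is additive on sets of size at most $h$, so it is in general not an expected-maximum valuation. Its oracle can nevertheless measure every cell with more than $h$ ones, and this is enough.

**Theorem 3.6.** *Fix $h\ge2$ and $\epsilon\in(0,1]$, and let $f(x)$ be the sum of the $h$ largest coordinates of $x$. There are a constant $c$ and a randomized polynomial-time algorithm that, given an $n^{-c}$-accurate oracle for $u(S)=\mathbb E[f(X_S)]$, outputs a $(1+\epsilon)$-sketch with probability at least $2/3$.*

#### 3.2.4 Limits of Value Queries

Some restriction on $f$ is necessary. If $X_i\equiv1$ and $f$ is the Lovász extension of an unknown monotone submodular function, then $f$ is monotone, subadditive and homogeneous, and the lower bound of Goemans et al. (2009) applies. The next theorem shows that even a known concave function of a sum can be hard. It also shows that the oracle error in Theorem 3.2 must be polynomially small.

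**Theorem 3.7.** *Fix $c\ge1$ and let $n$ be large. Consider a randomized algorithm that knows $f$, makes at most $n^c$ queries, and outputs an $\alpha$-sketch with probability at least $2/3$ for all item distributions and all $\zeta$-accurate oracles.*

*(i) There is a nondecreasing concave $g$, depending on $n$ and $c$, with $g(0)=0$, such that $f(x)=g(\sum_ix_i)$ and $\zeta=n^{-c}$ force $\alpha=\Omega(\sqrt n/\log n)$.*

*(ii) For $f(x)=\max_ix_i$ and $\zeta=n^{-1/4}$, necessarily $\alpha=\Omega(n^{1/3})$.*

## 4 Using the Sketches in Discrete Optimization

Best set selection asks for a set of $k$ items of largest value. Welfare maximization asks for disjoint sets, one per agent, of largest total value. For general monotone submodular functions, polynomially many value queries cannot improve on the ratio $1-1/e$ by a constant in either problem (Nemhauser and Wolsey 1978, Mirrokni et al. 2008). Optimizing the sketches of Theorem 3.2 exhaustively uses no further queries, which gives the following.

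**Corollary 4.1.** *For expected-maximum valuations, both problems can be solved within a factor $1+\epsilon$ with $2^{\mathrm{poly}(1/\epsilon)}n^5\log n$ queries and failure probability at most $2^{-n}$ per agent, if computation is unrestricted.*

For minimization we also obtain polynomial running time. With a general submodular cost, even a cardinality lower bound forces a factor $\Omega(\sqrt{n/\log n})$ (Svitkina and Fleischer 2011).

**Corollary 4.2.** *Suppose that nonnegative linear costs can be minimized over $\mathcal F\subseteq2^\Omega$ within a factor $\alpha$ in polynomial time. Then an expected-maximum valuation given by an exact oracle can be minimized over $\mathcal F$ within $9.5\alpha$ in polynomial time.*

*Proof.* For each set $Z$ of Algorithm 1, approximately minimize $\sum_{i\in S}u(i\mid Z)$ over $\mathcal F$, and return the best of these solutions. One of them has $\hat v(S)\le\alpha\min_{\mathcal F}\hat v$. Apply Theorem 3.1. ∎

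## 5 Conclusion

For the maximum, CES and square-root functions, the item distributions are not needed for sketching: value queries give a factor $1+\epsilon$ on every set. Three questions remain open. We do not know whether the number of queries can be polynomial in $1/\epsilon$. Theorem 3.6 treats only fixed $h$. Theorem 3.7(i) holds at every fixed polynomial accuracy, but does not rule out an algorithm that uses exact values.

## Appendix A: Proofs of Lemmas and Theorems

### A.1 Proof of Lemma 2.1

Let $E_1,\dots,E_n$ be independent unit exponentials, independent of $X$. Put $V_i=\nu((E_i/\phi_i(X_i),\infty))$, with $V_i=0$ if $\phi_i(X_i)=0$. These variables are independent. Given $X$, the variable $M=\min_{i\in S}E_i/\phi_i(X_i)$ is exponential with rate $z=\sum_{i\in S}\phi_i(X_i)$. Hence
$$\mathbb E\Big[\max_{i\in S}V_i\,\Big|\,X\Big]=\int\Pr(M<s\mid X)\,\nu(ds)=g(z).\qquad∎$$

### A.2 Proof of Lemma 2.2

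(a) The function $p_i$ is nonnegative and nonincreasing, which gives the properties of $Q_i$. Among functions with values in $[0,1]$ and integral $y(A)$, the indicator of $(0,y(A))$ has the largest integral against $p_i$. Apply this to $1-K_A$.

(b) Write $\psi=\psi_{i,\lambda}$. For a set $D$ containing neither $i$ nor $j$,
$$\psi(D+j)-\psi(D)=\big(\rho_j(D)-\lambda\big)\int p_jK_D,$$
where $\rho_j(D)$ is the mean of $p_i/w_i$ under the weight $p_jK_D$. This is the ratio used in Algorithm 1. If the weight vanishes, the increment is zero.

As $D$ grows, the integral does not increase, and by (C) neither does $\rho_j(D)$. So an increment that is at most $e$ at $A_j$ is at most $e$ at every superset of $A_j$. Hence $\psi(A\cup A^*)\le\psi(A)+ne$. Since $y(A\cup A^*)-y(A)\le y(A^*)$,
$$z_i(A^*)\le z_i(A\cup A^*)\le z_i(A)+\lambda y(A^*)+ne.$$

(c) At each $t$, the sum $\sum_{j\in J}p_jK_{J-j}$ is the probability that exactly one bit of $J$ is one, so it is at most $1$. Therefore
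$$\sum_{j\in J}w_jz_j(J-j)\ge\int_0^\ell\sum_{j\in J}p_j(1-K_{J-j})\ge a\,w(J)-\ell.$$
Divide by $w(J)$. ∎

### A.3 Proofs of Lemmas for Theorem 3.2

**Proof of Lemma 3.3.** Since $S$ is unsettled, $1-\bar F>3\delta$. Let
$$R=\{i\in S:\mathbb P(B_i=1\mid B_{S-i}=0)<(1-\delta)w_i\}.$$

*The set $R$ has large weight.* Expand $\mathbb P(B_S=0)$ by the chain rule. By (C), conditioning on fewer zeros can only increase the probability that $B_i=1$. Thus
$$\bar F\ge1-\prod_{i\in S\setminus R}\big(1-(1-\delta)w_i\big)\ge(1-\delta)G(S\setminus R)\ge(1-\delta)G(S)-w(R).$$
The middle inequality uses the concavity of $a\mapsto1-\prod_i(1-aw_i)$ on $[0,1]$. As $\bar F<(1-3\delta)G(S)$,
$$w(R)>2\delta G(S)\ge2\delta\bar F.\tag{3}$$

*Items of $R$ have mass below $\pi$.* For $i\in R$, property (C) gives
$$\frac{\int p_iK_S}{\int K_S}\le\frac{\int p_iK_{S-i}}{\int K_{S-i}}<(1-\delta)w_i.$$
Both denominators exceed $3\delta$, and $\tau=\delta^2$. It follows that
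$$z_i(S-i)-y(S-i)>3\tau\qquad\text{and}\qquad\frac1{w_i}\int p_iF>\bar F+3\tau.\tag{4}$$
The function $F$ is nonincreasing, so $F\le\bar F+\tau$ beyond $\pi$. Hence $\frac1{w_i}\int p_iF\le Q_i(\pi)+\bar F+\tau$. Together with (4) and $w_iQ_i(\pi)\le\pi$, this yields
$$Q_i(\pi)>2\tau,\qquad w_i\le\frac\pi{2\tau}\qquad(i\in R).\tag{5}$$
By (3), $R$ is nonempty, so $\pi\ge\tau\kappa$. Put $\lambda=1+\beta/\pi$.

*Case 1: $\tau^2\bar F\le6\pi$.* Take any $i\in R$ and $A=S-i$. By (4) and $y(A)\le\bar F$,
$$\psi_{i,\lambda}(A)>3\tau-\beta\bar F/\pi\ge2\tau.$$

*Case 2: $\tau^2\bar F>6\pi$.* Then $\pi<\tau^2/6$, and (3) gives $w(R)\ge\pi/\tau$. By (5), some $J\subseteq R$ has $\pi/\tau\le w(J)\le3\pi/(2\tau)$. Lemma 2.2(c) gives $i\in J$ with $z_i(J-i)\ge\tau$. For $A=J-i$,
$$\lambda y(A)\le\lambda w(J)\le\frac{3(\pi+\beta)}{2\tau}\le\frac\tau2,$$
so $\psi_{i,\lambda}(A)\ge\tau/2$. ∎

**Proof of Lemma 3.4.** If Split stops at step 1, then $w_j\le2\kappa$. Otherwise every candidate has $w_i\ge\kappa$. Fix an unsettled $S\subseteq U$. It contains no item fixed to one, and items fixed to zero can be dropped, so assume that all its items are free. Use the notation of Lemma 3.3.

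Each pass in step 2 ends with $\psi_{i,\lambda}(A)\ge-\xi$. Each rejected item had a true increment of at most $2\xi$ when it was considered.

*A pair with large $\lambda$ is accepted.* Choose $l$ with $2^l\le1/\pi<2^{l+1}$. This value occurs in step 2, since $\tau\kappa\le\pi\le1$. Take $i$ from Lemma 3.3, and note that $\psi_{i,\lambda}$ is nonincreasing in $\lambda$. By Lemma 2.2(b), the pass for $(i,1+\beta2^l)$ ends with $z_i(A)\ge\tau/2-2n\xi\ge\tau/4+\xi$. That pair is therefore accepted, and the returned pair $(j,\lambda)$ satisfies
$$\lambda-1\ge\max\{\beta,\beta/(2\pi)\}.$$

*The returned item has excess mass at low thresholds.* Let $A$ be the set built for $(j,\lambda)$, and put $z=z_j(A)$ and $y=y(A)$. Then $z\ge\tau/5$ and $\lambda y\le z+\xi\le2z$.

Let $D(s)=Q_j(s)-s$. This function is concave and vanishes at $0$ and $1$, so it is nonnegative. Since $1-1/\lambda\ge\beta/2$, Lemma 2.2(a) gives
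$$D(y)\ge z-y\ge z\Big(1-\frac1\lambda\Big)-\xi\ge\frac z2\Big(1-\frac1\lambda\Big)\ge\frac{\tau\beta}{20}.$$
Let $\pi\le s\le1-\tau/2$. If $s\ge y$, concavity gives $D(s)\ge(1-s)D(y)\ge\tau^2\beta/40$. If $s<y$, it gives
$$D(s)\ge\frac\pi yD(y)\ge\frac{\pi(\lambda-1)}4\ge\frac\beta8.$$
In both cases, $D(s)\ge\tau^2\beta/40$.

*The returned item is informative about $S$.* Let $\pi_a$ be the length of $\{t:F(t)>a\}$. Integrating over level sets,
$$\mathbb P(H_S\mid B_j=1)-\bar F\ge\frac1{w_j}\int p_jF-\bar F=\int_0^1D(\pi_a)\,da.$$
The first relation is an equality if $j\notin S$. If $j\in S$, it holds because the conditional probability is $1$.

For $\bar F+\tau/2\le a\le\bar F+\tau$, we have $a<1$ and $\pi_a\ge\pi$. Markov's inequality gives $\pi_a\le\bar F/(\bar F+\tau/2)\le1-\tau/2$. The last integral is thus at least $(\tau/2)(\tau^2\beta/40)=\gamma$. ∎

**Proof of Lemma 3.5.** The claim is immediate if $\mu(C)=0$ or if $S$ meets $I$. We may therefore assume that $\mu(C)>0$ and $S\subseteq U$.

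*Reduction to exact probabilities.* The estimates are fixed, so Split defines a fixed decision tree. A node is described by a binary string of length at most $n$ with at most $r$ ones. There are thus at most $(n+1)^{r+1}$ nodes. Call a node *small* if its measure is below $\omega W$.

At any other node, $w_i$ and $y(A)$ are estimated within $4E/\omega\le\kappa/2$. In step 2 of Split we have $w_i\ge\kappa$ and $\lambda\le2/\kappa$. So $z_i$ is estimated within $4E/(\kappa\omega)$, and $\psi_{i,\lambda}$ within $12E/(\kappa\omega)=\xi$. Split is therefore accurate at every node that is not small.

Consider an *ideal* sampler that uses the same tree but draws bits with their true probabilities. Let $b$ be the probability that it visits a small node. Then $\mu(C)b\le\eta W/4$. The two samplers can be coupled to disagree with probability at most $b+n\kappa/2$.

*Analysis of the ideal sampler.* Let $M_s$ and $G_s$ be the values of $\mathbb P(H_S)$ and $G(S)$ at the node reached after $s$ steps. The ideal sample meets $S$ with probability $\mathbb E G_{\rm end}$. The sequence $M_s$ is a martingale in $[0,1]$. By (C), $G_s\ge M_s$, and so $\mathbb EG_{\rm end}\ge M_0$.

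The sequence $G_s$ is a supermartingale. Indeed, when $B_j$ is drawn, every factor $1-\mathbb P(B_i=1\mid B_j)$ is a nonincreasing function of $B_j$, by (C). The expectation of the product of these factors is therefore at least the product of their expectations.

Let $\sigma$ be the first time at which the node is small, the node is a leaf, or $S$ is settled. Before $\sigma$, Lemma 3.4 shows that the chosen item $j$ has either $w_j\le2\kappa$ or
$$\mathbb E[(M_{s+1}-M_s)^2\mid\text{current node}]\ge\gamma^2w_j.$$
The expected sum of these squared increments is $\mathbb EM_\sigma^2-M_0^2\le M_0$. Each step draws a one with probability $w_j$. Hence the expected number of ones drawn by time $\sigma$ is at most $M_0/\gamma^2+2n\kappa$.

If no candidate remains, then $S$ is settled. So if the node at time $\sigma$ is not small and $S$ is unsettled there, $r$ ones have been drawn. By Markov's inequality, this has probability at most $\delta M_0+2n\kappa$. Consequently
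$$M_0\le\mathbb EG_{\rm end}\le\mathbb EG_\sigma\le\frac{M_0}{1-3\delta}+b+\delta M_0+2n\kappa\le(1+5\delta)M_0+b+2n\kappa.$$
Multiply by $\mu(C)$, noting that $\mu(C)M_0=\mu(C\cap H_S)$, and add the coupling error. The total additive error is at most $\mu(C)(2b+\tfrac52n\kappa)\le\eta W$. ∎

### A.4 Proof of Theorem 3.6

Sort the items so that $\tilde u(\{i\})$ is nondecreasing. It suffices to approximate $u$ on the sets containing $n$, since we can apply that construction to each initial segment of $\Omega$. Put $W=2n\tilde u(\{n\})$. For such sets, $u(\Omega)\le W\le4n\,u(S)$.

Define $\mu$ as in Section 2.1.2 with $V_i=X_i$. Let $N_S=\sum_{i\in S}B_i$ and $\varphi(N)=\min\{h,N\}$. Then $u(S)=\int\varphi(N_S)\,d\mu$.

*Measuring cells.* Let $\Delta$ denote the forward difference. Since $\Delta^2\varphi(N)=-\mathbf 1\{N=h-1\}$,
$$\Delta^m\varphi(0)=(-1)^{m-h}\binom{m-2}{h-1}\qquad(m>h).$$
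Consider $C(I,Z)$ with $|I|=a>h$. Draw $\Theta\sim\mathrm{Beta}(a-h,h-1)$, whose moments are
$$\mathbb E\Theta^j=\binom{a-2}{h-1}\Big/\binom{a+j-2}{h-1}.$$
Form $Z'$ by keeping each item of $Z$ independently with probability $\Theta$. For fixed $B$, Newton's formula gives
$$\mathbb E\,\Delta^a\varphi(N_{Z'})=\sum_j\binom{N_Z}j\,\mathbb E\Theta^j\,\Delta^{a+j}\varphi(0)=(-1)^{a-h}\binom{a-2}{h-1}\mathbf 1\{N_Z=0\}.$$
Also, $\sum_{J\subseteq I}(-1)^{a-|J|}\varphi(N_{Z'\cup J})$ equals $\Delta^a\varphi(N_{Z'})$ if all bits of $I$ are one, and equals zero otherwise. Hence
$$\mathbb E\sum_{J\subseteq I}(-1)^{h-|J|}u(Z'\cup J)=\binom{a-2}{h-1}\mu(C(I,Z)).$$
The sum has absolute value at most $2^aW$. For bounded $a$ and large enough $c$, averaging polynomially many draws estimates the cell measure within any prescribed $W/\mathrm{poly}(n)$, with failure probability at most $4^{-n}/(100n)$. We store each estimate when it is first needed. By a union bound over the $3^n$ cells, the estimates may be treated as a fixed accurate table.

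*Building the sketch.* Partition $\{N_\Omega>h\}$ into at most $n^{h+1}$ cells $C$ according to the positions of the first $h+1$ ones. Let $\mu'$ be the restriction of $\mu$ to their union. Outside this union $\varphi(N_S)=N_S$, so
$$u(S)=\sum_{i\in S}c_i+\int\varphi(N_S)\,d\mu',\qquad c_i=u(\{i\})-\sum_C\mu(C\cap\{B_i=1\}).\tag{6}$$
Estimate each $c_i$ within $\delta W/n^2$. This changes the first sum by at most $4\delta u(S)$.

In each $C$, run Sample polynomially many times, with all free items and $\eta=\delta/n^{h+2}$. Give the samples equal weights summing to the estimate of $\mu(C)$, clipped to $[0,W]$. Let $\hat\mu$ be the resulting measure on bit vectors. By Lemma 3.5 and Hoeffding's inequality, with probability at least $1-1/(100n)$, all $A\subseteq S$ with $n\in S$ satisfy
$$|\hat\mu(H_A)-\mu'(H_A)|\le5\delta\mu'(H_A)+3\delta W/n\le17\delta u(S).$$
Average over random subsets $A$ that keep each item of $S$ with probability $1-q$. This gives the same bound for the integrals of $1-q^{N_S}$, for every $q\in(0,1)$.

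By the Stone–Weierstrass theorem on $\{0,1,\dots,\infty\}$, the span of $1$ and the functions $q^N$ is dense in the continuous functions. Since $\varphi(0)=0$, some finite combination $\sum_ma_m(1-q_m^N)$, depending only on $h$ and $\epsilon$, is uniformly within $\epsilon/20$ of $\varphi$. The difference vanishes at $N=0$, so
$$\Big|\int\varphi(N_S)\,d(\hat\mu-\mu')\Big|\le\Big(17\delta\sum_m|a_m|+\frac\epsilon{20}(2+17\delta)\Big)u(S).$$
For a small enough constant $\delta=\delta(h,\epsilon)$, substituting the estimates into (6) therefore gives relative error at most $\epsilon/3$. Dividing by $1+\epsilon/3$ gives the sketch. ∎

### A.5 Proof of Theorem 3.7

Let $b=\lceil(c+2)\log_2n\rceil$, and let $R$ contain each item independently with probability $q$. In each part we define valuations $u_R$ with the following property: for every fixed $S$, the value $u_\emptyset(S)$ is a $\zeta$-accurate answer for $u_R(S)$ with probability at least $1-2^{-b}$. We use the Chernoff bound $\Pr(N\ge a)\le2^{-a}$, valid for a binomial $N$ and $a\ge6\,\mathbb EN$.

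Let the oracle for $u_R$ answer $u_\emptyset(S)$ whenever this is allowed, and $u_R(S)$ otherwise. Run the algorithm on both instances with the same random bits. Its queries on $u_\emptyset$ are independent of $R$, so the two runs coincide with probability at least $1-n^{-2}$. Also $|R|\ge qn/2$ with probability $1-o(1)$. With positive probability both events occur and both runs succeed. The same output is then a sketch of both functions, so
$$\alpha\ge u_\emptyset(R)/u_R(R).$$

(i) Take $q=n^{-1/2}$ and $p=6q$. Let $g$ interpolate linearly between the points $(a/n^2,\,1-(1-p)^a)$, for $a=0,\dots,b$, and $(1,1)$. Let $g=1$ thereafter. The successive slopes are $n^2p(1-p)^a$ for $a<b$, then $(1-p)^b/(1-b/n^2)$, then $0$. They decrease, so $g$ is concave.

Set $X_i=1/n^2$ for $i\in R$, and let the other $X_i$ be Bernoulli with mean $p$. Then
$$u_R(S)=1-(1-p)^{|S\setminus R|}\big(1-g(|S\cap R|/n^2)\big),$$
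which equals $u_\emptyset(S)$ whenever $|S\cap R|\le b$.

Given $S$, let $S_0$ consist of its first $\min\{|S|,\lfloor b/p\rfloor\}$ items. With probability at least $1-2^{-b}$ we have $|S_0\cap R|\le b$. In that event, either $S=S_0$ and the two values agree, or monotonicity puts both values in $[1-e^{1-b},1]$. This establishes the required property for $\zeta=n^{-c}$.

When $|R|\ge qn/2$, we have $u_\emptyset(R)\ge1-e^{-3}$, whereas
$$u_R(R)\le g(1/n)\le bp+2/n=O(\log n/\sqrt n).$$

(ii) Take $q=n^{-1/3}$. Set $X_i=1$ for $i\in R$. Let each other $X_i$ equal $1+n^{2/3}$ with probability $1/n$, and $1$ otherwise. For nonempty $S$,
$$u_R(S)=1+n^{2/3}\big(1-(1-1/n)^{|S\setminus R|}\big).$$
Thus $0\le u_\emptyset(S)-u_R(S)\le q|S\cap R|$ and $u_\emptyset(S)\ge1+q|S|/2$.

With probability at least $1-2^{-b}$ we have $|S\cap R|\le6q|S|+b$. The relative difference is then $O(qb)=o(n^{-1/4})$, as required. Finally, when $|R|\ge qn/2$, we have $u_R(R)=1$ and $u_\emptyset(R)\ge n^{1/3}/4$. ∎
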